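# How Many Tasks Does a Shared Subspace Need? Dimension-Free Minimax Rates for Learning to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning to learn, a $K$-dimensional subspace of features is chosen from $T$ random tasks and is judged by its best bounded predictor on a new task. Maurer, Pontil and Romera-Paredes (2016) bounded the cost of learning the subspace by $O(K/\sqrt T)$, independently of the ambient dimension. The analogy with principal component analysis suggests $\sqrt{K/T}$ instead.

We determine the minimax rate for all $T\ge K$, up to factors $K^{o(1)}$. For Lipschitz losses it is $\min\{(K/T)^{1/4},K/\sqrt T\}$. For convex Lipschitz losses it is
$$\sqrt{K/T}+\min\{K^{-1/3},\,T^{-1/6},\,K/\sqrt T\}.$$
Thus the known bound improves polynomially below $K^3$ tasks and is essentially optimal above. In the convex case the rate has a plateau between $K^{5/3}$ and $K^2$ tasks. The upper bounds use a random cover that is accurate for every task-specific predictor, together with a rounding procedure. The lower bounds hide a locally decodable code in the subspace.

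## 1 Introduction

Related prediction tasks often depend on a small common set of features. Baxter (2000) modeled this by drawing tasks from an *environment* and asking for a hypothesis class that suits future tasks. The basic example is a shared $K$-dimensional subspace of $\mathbb R^d$ (Ando and Zhang, 2005). For kernel features or wide embeddings, $d$ is too large for parameter counting. One then wants to know how many tasks are needed as a function of $K$ alone.

Table 1 groups the existing answers into three types.

| Type | Work | Free of $d$ | Outputs $K$ features | Optimal dimension-free rate |
|---|---|---|---|---|
| I | Baxter (2000); Alquier et al. (2017); Aliakbarpour et al. (2024) | no | yes | – |
| II | Maurer (2009); Denevi et al. (2019) | yes | no | – |
| III | Maurer et al. (2013, 2016) | yes | yes | no |
| | **This paper** | yes | yes | up to $K^{o(1)}$ |

*Table 1: Distribution-free analyses of learning a linear representation.*

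**Type (I): Parameter Counting.** Covering or VC arguments require a number of tasks that grows with $dK$. They give no information when $d$ is unrestricted.

**Type (II): Convex Relaxations.** The subspace can be replaced by a positive semidefinite matrix that regularizes each task. This gives dimension-free guarantees, which for convex Lipschitz losses decay like $T^{-1/4}$ (Denevi et al., 2019). The learned matrix need not have rank $K$.

**Type (III): Gaussian Comparison.** Maurer et al. (2016) analyze empirical risk minimization (ERM) over $K$-dimensional representations and obtain $O(K/\sqrt T)$. This is nontrivial only after $K^2$ tasks, whereas principal component analysis needs about $K$ observations. To our knowledge, it has remained open whether the extra factor is necessary.

We show that the answer depends on the required accuracy and on whether the loss is convex.

### 1.1 Main Result

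Let $\mathbb B$ be the Euclidean unit ball. A *task* is a distribution $\mu$ of pairs $(x,y)$ with $x\in\mathbb B\subset\mathbb R^d$. The loss $\ell(\cdot,y)$ is 1-Lipschitz, and $\ell(0,y)$ is bounded on the label set. Put $L_\mu(\theta)=\mathbb E_\mu\ell(\langle\theta,x\rangle,y)$. An *environment* $\nu$ is a distribution over tasks, and
$$R(V)=\mathbb E_{\mu\sim\nu}\min_{\theta\in V\cap\mathbb B}L_\mu(\theta),\qquad R^*=\min_{\dim V\le K}R(V).$$
A learner, possibly randomized, receives independent tasks $\mu_1,\dots,\mu_T\sim\nu$ and returns a subspace $\hat V$ of dimension at most $K$. The minimax excess risk is
$$\mathfrak M_\ell(K,T)=\sup_d\ \inf_{\hat V}\ \sup_\nu\ \big(\mathbb E R(\hat V)-R^*\big).$$
Throughout, $c$ and $C$ are positive absolute constants, and $T\ge K\ge3$. Define
$$\Phi_{\rm Lip}=\min\Big\{\Big(\frac KT\Big)^{1/4},\frac K{\sqrt T}\Big\},\qquad
\Phi_{\rm cvx}=\sqrt{\frac KT}+\min\Big\{K^{-1/3},T^{-1/6},\frac K{\sqrt T}\Big\},$$
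and let $\gamma_K=c\exp(-C\sqrt{\log K}\log\log K)$, which is $K^{-o(1)}$.

**Theorem 1 (Lipschitz losses).** *Every loss as above satisfies $\mathfrak M_\ell\le C\Phi_{\rm Lip}$, and ERM attains this bound. For the clipped loss $\ell(u,y)=\min\{|u-y|,1\}$ with labels in $[-2,2]$, we have $\mathfrak M_\ell\ge\gamma_K\Phi_{\rm Lip}$.*

**Theorem 2 (Convex losses).** *If $\ell(\cdot,y)$ is also convex, then $\mathfrak M_\ell\le C\sqrt{\log K}\,\Phi_{\rm cvx}$. For the absolute loss $\ell(u,y)=|u-y|$ with labels in $[-1,1]$, we have $\mathfrak M_\ell\ge\gamma_K\Phi_{\rm cvx}$. For this loss there is also a $T_0(K)$ such that*
$$cK/\sqrt T\le\mathfrak M_\ell(K,T)\le 3K/\sqrt T\qquad\text{for all }T\ge T_0(K).$$

**Number of Tasks.** For accuracy $\varepsilon=K^{-a}$ with $a>0$ fixed, the theorems give the following task complexities, up to $K^{o(1)}$.

| | $a<1/3$ | $1/3<a\le1/2$ | $a\ge1/2$ |
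|---|---|---|---|
| Previous upper bound | $K^2/\varepsilon^2$ | $K^2/\varepsilon^2$ | $K^2/\varepsilon^2$ |
| Lipschitz losses | $K/\varepsilon^4$ | $K/\varepsilon^4$ | $K^2/\varepsilon^2$ |
| Convex Lipschitz losses | $K/\varepsilon^2$ | $1/\varepsilon^6$ | $K^2/\varepsilon^2$ |

**Finitely Many Examples per Task.** Showing the learner whole task distributions only strengthens the lower bounds. The upper bounds carry over to samples, with the usual within-task term (Section 4.4).

### 1.2 Technical Overview

The predictor used by a task depends on the subspace. An approximation of $V$ must therefore be accurate for all predictors at once. We show that $k$ random Gaussian directions in $V$ achieve this with error $O(k^{-1/2})$, whatever $K$ is. This proves the upper bound in Theorem 1.

For convex losses, we learn a relaxed projection $M$ at rate about $\sqrt{K/T}$. We round it to a subspace with error $O(s^{-1/2})$, where $s=\operatorname{tr}(M-M^2)$. If the optimal subspace is far from the relaxed solution, their midpoint has large $s$ and rounds well. If it is close, ERM only has to search a small neighborhood. Balancing the two cases gives $T^{-1/6}$.

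For the lower bounds, the unknown subspace is the graph of a matrix whose rows are codewords. Each task reveals one message bit of one row. Local decodability allows a Lipschitz risk to depend noticeably on that bit.

## 2 The Contraction Bound and the Main Challenges

### 2.1 Preliminaries

For $D\in\mathbb R^{k\times d}$, define
$$F_\mu(D)=\min_{\|w\|\le1}L_\mu(D^\top w),\qquad R(D)=\mathbb E_\nu F_\mu(D),\qquad \hat R(D)=\frac1T\sum_tF_{\mu_t}(D).$$
We identify $V$ with its orthogonal projection $P_V$, which is consistent with the definition of $R(V)$. We may assume $d\ge K$. Enlarging a subspace cannot increase its risk, so we may take subspaces to have dimension exactly $K$. Every excess risk is at most 1.

We use two published inequalities.

**(F1) Vector contraction** (Maurer, 2016). Suppose real functions $\psi_t$ and vector-valued maps $\phi_t$ satisfy $|\psi_t(a)-\psi_t(a')|\le\|\phi_t(a)-\phi_t(a')\|$. Then
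$$\mathbb E\sup_a\sum_t\epsilon_t\psi_t(a)\le\sqrt2\,\mathbb E\sup_a\sum_t\langle\Xi_t,\phi_t(a)\rangle,$$
where the $\epsilon_t$ and the entries of the $\Xi_t$ are independent uniform signs.

**(F2) Matrix deviation** (Liaw et al., 2017). If $G\in\mathbb R^{k\times d}$ has independent $N(0,1/k)$ entries and $S\subset\mathbb R^d$ is bounded, then
$$\mathbb E\sup_{v\in S}\big|\|Gv\|-\|v\|\big|\le Ck^{-1/2}\,\mathbb E_{g\sim N(0,I)}\sup_{v\in S}|\langle g,v\rangle|.$$

### 2.2 The Contraction Bound

The following is essentially the argument of Maurer et al. (2016).

**Lemma 3.** *For fixed $D_0\in\mathbb R^{k\times d}$,*
$$\mathbb E\sup_{\|D-D_0\|_F^2\le r}(R-\hat R)(D)\le3\sqrt{rk/T}.$$

*Proof.* Let $\Sigma_\mu=\mathbb E_\mu xx^\top$, so $\operatorname{tr}\Sigma_\mu\le1$. Evaluating each minimum at the minimizer of the other gives
$$|F_\mu(D)-F_\mu(D')|\le\mathbb E_\mu\|(D-D')x\|\le\|(D-D')\Sigma_\mu^{1/2}\|_F.\tag{1}$$
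By symmetrization and (F1), the expectation in the lemma is at most $2\sqrt{2r}\,T^{-1}\,\mathbb E\|\sum_t\Xi_t\Sigma_{\mu_t}^{1/2}\|_F$. The last norm has second moment at most $kT$. ∎

Represent $V$ by a matrix with $K$ orthonormal rows, and take $D_0=0$ and $r=k=K$. It follows that ERM has expected excess risk at most $3K/\sqrt T$.

### 2.3 Main Challenges

**Challenge (I).** To improve Lemma 3 we must reduce $k$. Preserving the optimal predictor of $V$ is not enough, since the approximation might contain much better predictors than $V$ does.

**Challenge (II).** Convex optimization produces matrices of high rank. Rounding must respect both the rank bound and the norm bound on predictors.

**Challenge (III).** A minimax lower bound must rule out all subspaces, including those that hedge between several codewords.

## 3 Upper Bounds

### 3.1 Local Covers, Relaxation and Spread

The first lemma addresses Challenge (I). Xiao et al. (2024) treated adversarial losses with covers that are fixed independently of the data and are accurate for every value of an inner optimization variable. Its proof uses a randomized cover of this kind.

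**Lemma 4 (Local uniform convergence).** *For fixed $0\preceq M_0\preceq I$ and $0<r\le T$,*
$$\mathbb E\sup_{V:\ \|P_V-M_0\|_F^2\le r}(R-\hat R)(V)\le C(r/T)^{1/4}.$$

Let $\mathcal M=\{M:0\preceq M\preceq I,\ \operatorname{tr}M\le K\}$, and write $R[M]=R(M^{1/2})$.

**Lemma 5 (Learning the relaxation).** *Suppose the loss is convex. Then $R[\cdot]$ is convex. For every nonempty compact convex $\mathcal C\subset\mathcal M$, there is a learner that returns $\bar M\in\mathcal C$ with*
$$\mathbb ER[\bar M]-\min_{M\in\mathcal C}R[M]\le\delta_T:=3\sqrt{K\log(1+T)/T}.$$

The proof is in Appendix A.1.

**Definition 6 (Spread).** The spread of $M\in\mathcal M$ is $s(M)=\operatorname{tr}(M-M^2)$. Put $\mathcal C_r=\{M\in\mathcal M:s(M)\ge r\}$.

The spread is nonnegative and satisfies
$$s\Big(\frac{M+M'}2\Big)=\frac{s(M)+s(M')}2+\frac{\|M-M'\|_F^2}4.\tag{2}$$
In particular, $\mathcal C_r$ is convex. It is nonempty for $r\le K/4$, since it contains $P_V/2$.

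**Lemma 7 (Rounding).** *From any $M\in\mathcal M$ with $s(M)\ge1$, one can generate a random subspace $V$ of dimension at most $K$ such that, in every environment,*
$$\mathbb E\big(R(V)-R[M]\big)_+\le9/\sqrt{s(M)}.$$

### 3.2 Proof of the Upper Bounds

Let $P^*$ be an optimal projection of rank $K$.

**Step (I): Lipschitz Losses.** Lemma 4 with $M_0=0$ and $r=K$ bounds the excess risk of ERM by $C(K/T)^{1/4}$. With Section 2.2, this proves the upper bound in Theorem 1.

It also proves the upper bound in Theorem 2 when $T\ge K^3$ or $K$ is bounded by a constant. So assume that the loss is convex, $T\le K^3$, and $K$ is large. Then $\delta_T\le C\sqrt{K\log K/T}$.

**Step (II): The Term $K^{-1/3}$.** Let $r=K^{2/3}/2$. The matrix $(1-K^{-1/3})P^*$ lies in $\mathcal C_r$. Its risk is at most $R^*+K^{-1/3}$, as one sees by shrinking each task's predictor. Apply Lemma 5 to $\mathcal C_r$ and round with Lemma 7. The excess risk is at most $\delta_T+CK^{-1/3}$.

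**Step (III): The Term $T^{-1/6}$.** Let $r=T^{1/3}/4\in[1,K/4]$. Split the tasks into three parts of size $\lfloor T/3\rfloor$.

1. On the first part, apply Lemma 5 to $\mathcal M$ and to $\mathcal C_r$, obtaining $\bar M$ and $\bar M_r$. Round $\bar M_r$ to a subspace $V_1$.
2. On the second part, let $V_2$ be the ERM over $\mathcal V=\{V:\dim V=K,\ \|P_V-\bar M\|_F^2\le4r\}$. If $\mathcal V$ is empty, choose $V_2$ arbitrarily.
3. Return whichever of $V_1,V_2$ has smaller empirical risk on the third part.

Consider the nonnegative variables
$$X_1=R[\bar M]-\min_{\mathcal M}R,\qquad X_2=R[\bar M_r]-\min_{\mathcal C_r}R,$$
$$X_3=(R(V_1)-R[\bar M_r])_+,\qquad X_4=R(V_2)-\min_{\mathcal V}R,$$
with $X_4=0$ if $\mathcal V$ is empty.

If $P^*\in\mathcal V$, then $R(V_2)\le R^*+X_4$. Otherwise (2) shows that $(\bar M+P^*)/2\in\mathcal C_r$. By convexity this midpoint has risk at most $R^*+X_1/2$, so $R(V_1)\le R^*+X_1+X_2+X_3$.

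The final selection costs at most $C/\sqrt T$ in expectation, because $|F_\mu(V_1)-F_\mu(V_2)|\le1$. Lemmas 4, 5 and 7 therefore bound the excess risk by
$$C\big(\delta_T+r^{-1/2}+(r/T)^{1/4}\big)\le C(\delta_T+T^{-1/6}).$$
Choosing among the three learners according to $K$ and $T$ proves the upper bound in Theorem 2. ∎

### 3.3 Proof of Lemma 4

Fix a task $\mu$ and a projection $P$ in the stated set. Let $G$ be as in (F2). The compact convex set $\mathcal Z=\{\mathbb E_\mu[\alpha(x)x]:|\alpha|\le1\}$ satisfies
$$\mathbb E_\mu|\langle\theta,x\rangle|=\max_{u\in\mathcal Z}\langle\theta,u\rangle.$$
For compact convex sets $\mathcal A,\mathcal A'$ with support functions $h_{\mathcal A},h_{\mathcal A'}$, the minimax theorem gives
$$\max_{\theta\in\mathcal A}\min_{\theta'\in\mathcal A'}\mathbb E_\mu|\langle\theta-\theta',x\rangle|=\max_{u\in\mathcal Z}\big(h_{\mathcal A}(u)-h_{\mathcal A'}(u)\big).$$
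Apply this in both directions to $P\mathbb B$ and $(GP)^\top\mathbb B$. Since the loss is 1-Lipschitz,
$$|F_\mu(GP)-F_\mu(P)|\le\max_{u\in\mathcal Z}\big|\|GPu\|-\|Pu\|\big|.$$
Moreover, $\mathbb E_g\max_{u\in\mathcal Z}|\langle g,Pu\rangle|=\mathbb E_g\mathbb E_\mu|\langle g,Px\rangle|\le1$. So (F2) gives
$$\mathbb E_G|F_\mu(GP)-F_\mu(P)|\le C/\sqrt k.$$

Let $D_{G,P}$ be the point closest to $GP$ in the Frobenius ball of radius $\sqrt r$ around $GM_0$. Put $X=\|G(P-M_0)\|_F$. Since $\|P-M_0\|_{\rm op}\le1$, we have $\mathbb EX^2\le r$ and $\operatorname{Var}(X^2)\le2r/k$. Hence
$$\mathbb E\|D_{G,P}-GP\|_F=\mathbb E(X-\sqrt r)_+\le\frac{\mathbb E|X^2-\mathbb EX^2|}{2\sqrt r}\le\frac1{\sqrt k}.$$
By (1), $|F_\mu(P)-\mathbb E_GF_\mu(D_{G,P})|\le C/\sqrt k$ for every $\mu$ and every $P$ in the set. Consequently,
$$\sup_P(R-\hat R)(P)\le\frac C{\sqrt k}+\mathbb E_G\sup_{\|D-GM_0\|_F^2\le r}(R-\hat R)(D).$$
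Take expectations, apply Lemma 3 for each fixed $G$, and set $k=\lceil\sqrt{T/r}\rceil$. ∎

### 3.4 Proof of Lemma 7

We use the plane-rotation construction of a matrix with prescribed diagonal (Chan and Li, 1983; see also Loonis and Mary, 2019), run in random order. Work in an eigenbasis of $M$, discard the zero eigenvalues, and call the others $\lambda_i$. Write $s=s(M)$.

**Construction.** Give the indices independent uniform times in $[0,1]$ and process them in that order. Maintain a vector $v$, initially zero, with $\rho=\|v\|^2$. At an index with eigenvalue $\lambda$, produce a vector $p$ as follows.

- If $\lambda\le\rho$, set $p=\sqrt{\lambda/\rho}\,v$ and replace $v$ by $\sqrt{1-\lambda/\rho}\,v$. Then $\rho$ decreases by $\lambda$.
- Otherwise, call the step *opening*. Take a unit vector $e$ orthogonal to everything used so far. With $\alpha^2=\frac{1-\lambda}{1-\rho}$ and $\beta^2=\frac{\lambda-\rho}{1-\rho}$, set $p=\alpha v+\beta e$ and replace $v$ by $\beta v-\alpha e$. Then $\rho$ increases by $1-\lambda$.

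In both cases $\|p\|^2=\lambda$ and $\rho$ stays in $[0,1)$. Also, $\sum p_ip_i^\top+vv^\top$ is always the projection onto the span of the vectors $e$ used so far. Its rank is $\sum\lambda_i+\rho<K+1$.

Take independent uniform signs $\xi_i$ and put $Q_{ij}=\xi_i\xi_j\langle p_i,p_j\rangle$. Then $0\preceq Q\preceq I$, the rank of $Q$ is at most $K$, and $Q$ has the same diagonal as $M$. Let $V$ be the range of $Q$.

**Off-Diagonal Entries.** Suppose $i$ precedes $j$. After step $i$, track the squared cosine between $p_i$ and $v$, defined as zero when $v=0$. A non-opening step does not increase it. An opening step multiplies it by at most $\beta^2\le\lambda$, because $e\perp p_i$ and $\rho$ does not decrease. The part of $p_j$ in the previously used space is parallel to $v$. Therefore
$$Q_{ij}^2\le\lambda_i\lambda_je^{-A},$$
where $A$ is the sum of $1-\lambda_k$ over the opening steps strictly between $i$ and $j$.

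Let $A'$ be the sum of $\lambda_k$ over the other steps between them. Over these steps $\rho$ changes by $A-A'$, so $A\ge A'-1$. Also $A+A'\ge Y$, where $Y$ is the sum of $\lambda_k(1-\lambda_k)$ over all steps between them. Thus $A\ge(Y-1)/2$.

Condition on the times of $i$ and $j$, and let $t$ be their distance. Then
$$\mathbb Ee^{-Y/2}=\prod_{k\ne i,j}\Big(1-t\big(1-e^{-\lambda_k(1-\lambda_k)/2}\big)\Big)\le e^{-0.4t(s-1/2)}\le e^{-ts/5}.$$
The density of $t$ is at most 2, so $\mathbb EQ_{ij}^2\le17\lambda_i\lambda_j/s$. The products $\xi_i\xi_j$ are orthonormal over pairs $i<j$. Hence, for all vectors $a$ and $x$,
$$\mathbb E\big(x^\top(Q-M)a\big)^2\le\frac{34}s\,(x^\top Mx)(a^\top Ma).\tag{3}$$

**Risk.** A task's optimal predictor in $M^{1/2}\mathbb B$ has the form $Ma$ with $a^\top Ma\le1$. Let $\theta=Qa/\max\{1,\|Qa\|\}\in V\cap\mathbb B$. Since $\|Qa\|^2\le a^\top Qa$,
$$L_\mu(\theta)-L_\mu(Ma)\le\mathbb E_\mu|x^\top(Q-M)a|+\tfrac12|a^\top(Q-M)a|.$$
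The right side is nonnegative. By (3), its mean is at most $\frac32\sqrt{34/s}\le9/\sqrt s$. Averaging over $\mu$ finishes the proof. ∎

## 4 Lower Bounds

We draw the environment at random and bound the average excess risk from below. Lemmas 8, 9, 10, 13 and 14 are proved in Appendix A.

### 4.1 Building Blocks

**Lemma 8.** *For both the absolute and the clipped loss, $\mathfrak M_\ell\ge c\sqrt{K/T}$.*

Say that $g:\mathbb B\to\mathbb R$ has *cost* at most $\kappa$ if $g/\kappa$ equals some $L_\mu$ on $\mathbb B$, up to an additive constant. Mixing tasks shows that costs are subadditive. Mixing with the input $x=0$ shows that $\vartheta g$ is a task risk, up to a constant, whenever $0\le\vartheta\le1/\kappa$. Additive constants cancel in excess risks, so we omit them.

**Lemma 9 (Costs).** *Let $u$ be a unit vector and $g(\theta)=\tau(\langle u,\theta\rangle)$, with $\tau$ Lipschitz on $[-1,1]$.*

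1. *For the absolute loss, if $\tau$ is convex, then $g$ has cost at most $\operatorname{Lip}(\tau)$.*
2. *For the clipped loss, $g$ has cost at most $2|\tau'(-1)|+2\operatorname{TV}(\tau')$, where $\operatorname{TV}$ is total variation.*

**Lemma 10 (A code with Lipschitz decoders).** *Let $h\ge2$ be an integer, $m=2^{h^2}$ and $q=2^h-1$. For some $N$ with $m/(2h)^h\le N\le m$, there are a map $\operatorname{enc}:\{\pm1\}^N\to\{\pm m^{-1/2}\}^m$ and $3q$-Lipschitz functions $\varphi_1,\dots,\varphi_N:\mathbb R^m\to[-1,1]$ such that $\varphi_i(\operatorname{enc}(b))=b_i$.*

*Moreover, $\varphi_i(z)=\sum_S\tau(\langle\mathbf 1_S/\sqrt q,z\rangle)$, summed over disjoint sets $S$ of size $q$. The function $\tau'$ is $5q^2$-Lipschitz and vanishes outside $[-\sqrt{q/m},\sqrt{q/m}]$.*

We will take the largest such $m$ below a target $m_0\le K$. Then $m\ge m_0/2^{2h+1}$ and $h\le\sqrt{\log_2K}$. So fixed powers of $q$, $m/N$ and $m_0/m$ are absorbed by $\gamma_K$.

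**The Hidden Matrix.** Given any map $\operatorname{enc}:\{\pm1\}^N\to\{\pm m^{-1/2}\}^m$ and $J\ge m$, draw independent uniform messages $b_j\in\{\pm1\}^N$ and masks $\xi_j\in\{\pm1\}^m$ for $j\le J$. Write $\odot$ for the entrywise product, and put
$$c_j=\xi_j\odot\operatorname{enc}(b_j),\qquad\omega=\sqrt{m/J}.$$
Let $\Gamma\in\mathbb R^{J\times m}$ have rows $\omega c_j$. Its columns are unit vectors, and $(\Gamma c_j)_j=\omega$. The $c_j$ are independent and uniform on $\{\pm m^{-1/2}\}^m$, so
$$1\le\mathbb E\|\Gamma c_j\|^2\le1+m/J,\qquad\operatorname{Var}\big(\|\Gamma c_j\|^2\big)\le2/J.\tag{4}$$

**Unseen Bits.** Each task below depends on the masks and on at most one message bit, and there are at least $4T$ bits. Reveal the masks and the indices of the sampled tasks to the learner. At least three quarters of the bits remain uniform given its information. Thus any guesses $\hat b_{ji}\in[-1,1]$ computed from that information satisfy
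$$\mathbb E\operatorname*{avg}_{j,i}b_{ji}\hat b_{ji}\le1/4.\tag{5}$$

Finally, completing the square gives, for $\Lambda$-Lipschitz $\varphi$ and $\beta=\pm1$,
$$\tfrac12\|z-p\|^2-\beta\eta\varphi(z)\ge-\beta\eta\varphi(p)-\tfrac12\eta^2\Lambda^2.\tag{6}$$

### 4.2 Proof of the Lower Bound in Theorem 1

Let $m_0=\min\{K,\sqrt{T/K}\}$, so $\Phi_{\rm Lip}=\sqrt{Km_0/T}$. By Lemma 8 we may assume that $m_0$ exceeds a large constant. Take $m$ from Lemma 10 and set
$$A=\lfloor K/m\rfloor,\qquad K'=Am\ge K/2,\qquad J=\lceil4T/(AN)\rceil\ge m^2,\qquad\eta=\frac1{400q^2}.$$

**The Environment.** Write $\mathbb R^d=H_0\oplus H_1\oplus H_2$, with $\dim H_0=K-K'$, $H_1=(\mathbb R^m)^A$ and $H_2=(\mathbb R^J)^A$. Draw $A$ independent hidden matrices. Let $V^\circ$ be the direct sum of $H_0$ and their graphs $\{(z,\Gamma z)\}$. It has dimension $K$. The two following kinds of task each have probability $1/2$.

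- A *constraint task* is a single example $(x,y)$, where $x$ is a uniformly chosen basis vector of $H_0\oplus H_1$. The label is $1$ on $H_0$ and $1/\sqrt2$ on $H_1$.
- A *bit task* chooses a basis vector $e_j$ of $H_2$ and an index $i\le N$ uniformly. Its risk is $\vartheta G_{ji}$, where
$$G_{ji}(\theta)=-\frac{\sqrt2}\omega\langle\theta,e_j\rangle-b_{ji}\eta\,\varphi_{ji}(\theta),\qquad\varphi_{ji}(\theta)=\varphi_i(\sqrt2\,\xi_j\odot z).$$
Here $z$ is the component of $\theta$ in the block of $H_1$ corresponding to $j$.

By Lemmas 9 and 10, $G_{ji}$ has cost at most $C(1/\omega+q^{3/2}\sqrt m)$. Since $\omega\le m^{-1/2}$, we can take $\vartheta=c\,\omega q^{-3/2}\le1/4$.

**The Hidden Subspace.** The columns of each $\Gamma$ have unit norm, so $V^\circ$ has zero risk on constraint tasks. On a bit task use $\theta=t(c_j,\Gamma c_j)/\sqrt2$, with the largest $t\le1$ for which $\|\theta\|\le1$. Then $1-t\le(\|\Gamma c_j\|^2-1)_+/4$, whose mean is at most $1/m$ by (4). Hence
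$$\mathbb EG_{ji}(\theta)\le-1-\eta+2/m\le-1-0.9\eta.$$

**An Arbitrary Subspace.** Let $V$ have projection $P$ and average risk $f$ on constraint tasks. Each such task has optimal risk $(y-\|Px\|)_+\ge(y^2-\|Px\|^2)/2$. Summing and using $\operatorname{tr}P\le K$ gives $\sum_j\|Pe_j\|^2\le K'/2+2Kf$. The vectors $p_j=\sqrt2Pe_j/\omega$ therefore satisfy $\operatorname{avg}_j\|p_j\|^2\le1+8f$.

For $\theta\in V\cap\mathbb B$,
$$\frac{\sqrt2}\omega\langle\theta,e_j\rangle=\langle\theta,p_j\rangle\le\tfrac12+\tfrac12\|p_j\|^2-\tfrac12\|\theta-p_j\|^2.$$
The function $\varphi_{ji}$ is $5q$-Lipschitz, so (6) yields
$$\operatorname*{avg}_{j,i}\min_{V\cap\mathbb B}G_{ji}\ge-1-4f-\frac\eta{32}-\eta\operatorname*{avg}_{j,i}b_{ji}\varphi_{ji}(p_j).$$

Apply this to $\hat V$ and use (5). Since $4\vartheta\le1$, the constraint risk offsets the term $-4f$. We obtain $\mathbb E[R(\hat V)-R(V^\circ)]\ge\vartheta\eta/4$. Finally, $\omega^2\ge KN/(10T)$, so this is at least $\gamma_K\sqrt{Km_0/T}$. ∎

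### 4.3 Proof of the Lower Bounds in Theorem 2

We now use the absolute loss. The decoders must be replaced by convex functions of low cost.

**Definition 11.** Let $N\le m$ and $0<\eta\le1/10$. An *$(m,N,\eta,\kappa)$ convex decoder* consists of:

- a map $\operatorname{enc}:\{\pm1\}^N\to\{\pm m^{-1/2}\}^m$;
- functions $\phi_i:\mathbb R^m\to[-1,1]$ that are $(10\eta)^{-1/2}$-Lipschitz;
- functions $g_{i,\beta}$ of cost at most $\kappa$, for $i\le N$ and $\beta=\pm1$.

For all $z\in\mathbb B$ and all messages $b$, we require
$$g_{i,\beta}(z)\ge\tfrac12\|z\|^2-\beta\eta\phi_i(z),\qquad g_{i,b_i}\big(\tfrac12\operatorname{enc}(b)\big)\le\tfrac18-0.9\eta,\qquad g_{i,\beta}(0)\le1.$$

**Proposition 12.** *If such a decoder exists, $m\le K$, and $T\ge\max\{m^3,K^2,20N/\eta\}$, then*
$$\mathfrak M_\ell(K,T)\ge c\,\eta^4\min\big\{1/\kappa,\sqrt{mN/T}\big\}.$$

The proof needs a rigidity statement. Write $\mathbb R^d=H_0\oplus H_1\oplus H_2$ with dimensions $K-m$, $m$ and $J$. Denote the projections by $\Pi_0,\Pi_1,\Pi_2$, and the basis of $H_1$ by $f_1,\dots,f_m$. For a $K$-dimensional subspace $V$, put
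$$\Delta=\operatorname{tr}\big(\Pi_0(I-P_V)\big),\qquad\bar e=\operatorname*{avg}_k\operatorname{dist}\big(f_k/\sqrt2,\ \Pi_1(V\cap\mathbb B)\big),\qquad\chi=\bar e+\Delta/m.$$

**Lemma 13 (Approximate graphs).** *For $0<\epsilon\le1$, there are $\hat\Gamma\in\mathbb R^{J\times m}$ and $\zeta\in\mathbb R^J$, determined by $V$ and $\epsilon$, such that $|(\Pi_2\theta-\hat\Gamma\Pi_1\theta)_j|\le\zeta_j$ for all $j$ and all $\theta\in V\cap\mathbb B$. They satisfy*
$$\|\hat\Gamma\|_F^2\le m(1+2\epsilon^2+12\chi/\epsilon^2),\qquad\|\zeta\|^2\le m(2\epsilon^2+6\chi/\epsilon^2).$$

*Proof of Proposition 12.* Take $J=\lceil4T/N\rceil$, draw one hidden matrix, and let $V^\circ=H_0\oplus\{(z,\Gamma z)\}$. The assumptions give $J\ge\max\{m,80/\eta\}$ and
$$\sqrt{mN/(5T)}\le\omega\le m/\sqrt T\le\min\{m^{-1/2},m/K\}.$$
Put $\epsilon=\eta/10$ and $\vartheta=(\epsilon^3/6)\min\{\omega,1/\kappa\}$. The environment has three kinds of task, each of probability $1/3$.

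1. A single example $(x,1)$, where $x$ is a uniform basis vector of $H_0$. If $H_0=\{0\}$, use $(0,0)$.
2. For a uniform $k\le m$, the task with $x$ uniform on the unit sphere of $H_1$ and $y=\langle f_k,x\rangle/\sqrt2$.
3. For uniform $(j,i)$, the task with risk $\vartheta G_{ji}$, where
$$G_{ji}(\theta)=g_{i,b_{ji}}(\xi_j\odot\Pi_1\theta)-\frac{(\Pi_2\theta)_j}{2\omega}.$$

The last task exists because $G_{ji}$ has cost at most $\kappa+1/(2\omega)\le1/\vartheta$.

The first kind has average optimal risk at least $\Delta/(2K)$. The second has average optimal risk $\bar e\,\mathbb E|x_1|\ge\bar e/\sqrt{3m}$. Their sum is therefore at least $\omega\chi/2$. Both vanish at $V^\circ$.

On the third kind, $V^\circ$ can use $\theta=(c_j,\Gamma c_j)/2$, unless $\|\Gamma c_j\|^2>3$. By (4), this exception has probability at most $2/J$, and in that case we use $\theta=0$. Thus
$$\mathbb E\min_{V^\circ\cap\mathbb B}G_{ji}\le-\tfrac18-0.9\eta+4/J\le-\tfrac18-0.85\eta.\tag{7}$$

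For the learner's subspace, apply Lemma 13 and let $p_j$ be the $j$-th row of $\hat\Gamma/(2\omega)$. Definition 11 and (6) give
$$\min_{\hat V\cap\mathbb B}G_{ji}\ge-\tfrac12\|p_j\|^2-\frac{\zeta_j}{2\omega}-\frac\eta{20}-\eta b_{ji}\phi_i(\xi_j\odot p_j).$$
Using $\omega^2J=m$ and $\sqrt{2\epsilon^2+6\chi/\epsilon^2}\le\sqrt2\epsilon+3\chi/\epsilon^3$, we get
$$\operatorname*{avg}_j\Big(\tfrac12\|p_j\|^2+\frac{\zeta_j}{2\omega}\Big)\le\frac{\|\hat\Gamma\|_F^2}{8m}+\frac{\|\zeta\|}{2\sqrt m}\le\frac18+\epsilon+\frac{3\chi}{\epsilon^3}.$$
Together with (5) and (7), this yields
$$3\,\mathbb E[R(\hat V)-R(V^\circ)]\ge\Big(\frac\omega2-\frac{3\vartheta}{\epsilon^3}\Big)\mathbb E\chi+0.45\,\vartheta\eta\ge0.45\,\vartheta\eta.\qquad∎$$

**Lemma 14 (Two convex decoders).**

1. *For $m,N,q$ as in Lemma 10, there is a convex decoder with $\eta=1/(400q^2)$ and $\kappa\le Cq^4\sqrt m$.*
2. *For every $m\ge6$, there is one with $N=\lfloor m/6\rfloor$, $\eta=1/2560$, and a finite $\kappa$ depending only on $m$.*

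**Completing the Proof.** Lemma 8 supplies the term $\sqrt{K/T}$ and handles bounded $K$. Suppose $K$ is large and $T\ge K^2$. Use the first decoder with $m_0=\min\{K,T^{1/3}\}$. Since $m^{-1/2}\ge m/\sqrt T$, Proposition 12 gives
$$\mathfrak M_\ell\ge\gamma_K\,m_0/\sqrt T=\gamma_K\min\{K/\sqrt T,\ T^{-1/6}\}.$$
The minimax risk is nonincreasing in $T$, so it is at least $\gamma_KK^{-1/3}$ for $T\le K^2$. This proves $\mathfrak M_\ell\ge\gamma_K\Phi_{\rm cvx}$.

The second decoder, with $m=K$, gives $\mathfrak M_\ell\ge cK/\sqrt T$ once $T$ is large enough in terms of $K$. ∎

### 4.4 Comparison with Existing Bounds

Suppose each task is observed through $n$ independent examples. Run the learner of Section 3 on the empirical distributions. On a new task, let $\hat\theta$ minimize the empirical risk over $\hat V\cap\mathbb B$. Write $\Sigma=\mathbb E_\nu\Sigma_\mu$.

**Corollary 15.** *Let $\Phi=C\Phi_{\rm Lip}$, or $\Phi=C\sqrt{\log K}\,\Phi_{\rm cvx}$ for a convex loss. Then*
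$$\mathbb EL_\mu(\hat\theta)-R^*\le\Phi+2\sqrt{\min\{1,K\|\Sigma\|_{\rm op}\}/n}.$$

*Proof.* The empirical distributions are independent tasks from another environment. Call its risk $R_n$. Exchanging minimum and expectation gives $R_n\le R$, so $\mathbb ER_n(\hat V)\le R^*+\Phi$. Given $\hat V$, symmetrization and scalar contraction give $\mathbb EL_\mu(\hat\theta)\le R_n(\hat V)+2\sqrt{\operatorname{tr}(P_{\hat V}\Sigma)/n}$. ∎

The within-task term has the same form as in Maurer et al. (2016), and their $K/\sqrt T$ is replaced by $\Phi$. At $T=K^2$, for example, their term is constant, while ours is of order $K^{-1/4}$, or about $K^{-1/3}$ for convex losses. Their analysis also covers non-orthonormal dictionaries and nonlinear activations, whose minimax rates we do not determine.

## 5 Related Work

**Shared Representations.** Du et al. (2021) and Tripuraneni et al. (2021) obtain rates that improve with the total sample size $nT$, under model and task-diversity assumptions. We make neither assumption. Convex formulations were developed by Argyriou et al. (2008), Chen et al. (2009) and Bullins et al. (2019).

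**Convex Learning.** Lemma 5 uses matrix exponentiated gradient (Tsuda et al., 2005; Warmuth and Kuzmin, 2008). Its shifted entropy is close to the regularizer of Ghai et al. (2020). Shalev-Shwartz et al. (2010) and Feldman (2016) showed that online methods can learn convex problems faster than uniform convergence permits.

**Codes and Sampling.** Feldman (2016) used codes to construct hard convex losses. Briët et al. (2017) related locally decodable codes to uniform approximation of smooth functions. Lemma 10 rests on standard Reed–Muller decoding (Yekhanin, 2012). Sampling coordinates at geometric rates, as in Appendix A.5, is a device from streaming algorithms (Indyk and Woodruff, 2005).

## 6 Conclusion

We have determined the dimension-free minimax rates of learning a shared subspace, up to $K^{o(1)}$, for Lipschitz and for convex Lipschitz losses. In both cases $K/\sqrt T$ becomes the correct rate at about $K^3$ tasks. The lower bounds apply to learners that return at most $K$ dimensions, and they use nonsmooth losses. The rates for wider outputs and for smooth losses are not settled here, nor is the necessity of the factor $\gamma_K$.

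## Appendix A: Proofs of the Technical Results

### A.1 Proof of Lemma 5

The function $L_\mu$ is convex and 1-Lipschitz. Fenchel duality gives
$$F_\mu(M^{1/2})=\max_{\|u\|\le1}\Big(-L_\mu^*(u)-\sqrt{u^\top Mu}\Big).\tag{8}$$
This is convex in $M$.

Put $\beta=K\log(1+T)/T$. For positive definite matrices, let
$$D(A\|B)=\operatorname{tr}(A\log A-A\log B-A+B).$$
Let $\operatorname{proj}(B)$ minimize $D(\cdot\|B)$ over $\mathcal C+\beta I$. The Pythagorean inequality for Bregman divergences gives $D(A\|\operatorname{proj}(B))\le D(A\|B)$ for every $A$ in this set.

Start with $A_1=\operatorname{proj}(\beta I)$. In round $t$, put $M_t=A_t-\beta I$ and let $u_t$ attain (8) for $(\mu_t,M_t)$. Update by
$$G_t=\frac{u_tu_t^\top}{2\sqrt{u_t^\top A_tu_t}},\qquad B_t=\exp\big(\log A_t+\sqrt\beta\,G_t\big),\qquad A_{t+1}=\operatorname{proj}(B_t),$$
with $G_t=0$ if $u_t=0$. Return $\bar M=T^{-1}\sum_tM_t$.

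Fix $M\in\mathcal C$ and let $A=M+\beta I$. By (8) and concavity of the square root,
$$F_{\mu_t}(M_t^{1/2})-F_{\mu_t}(M^{1/2})\le\sqrt{u_t^\top Mu_t}-\sqrt{u_t^\top M_tu_t}\le\langle G_t,A-A_t\rangle+\sqrt\beta.\tag{9}$$
Since $A_t\succeq\beta I$, we have $0\preceq\sqrt\beta G_t\preceq I/2$. Also $\operatorname{tr}(A_tG_t^2)\le1/4$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, together with $e^x\le1+x+x^2$ on $[0,1]$, gives
$$\operatorname{tr}B_t\le\operatorname{tr}A_t+\sqrt\beta\langle G_t,A_t\rangle+\beta/4.$$
Therefore
$$D(A\|A_t)-D(A\|A_{t+1})\ge D(A\|A_t)-D(A\|B_t)\ge\sqrt\beta\langle G_t,A-A_t\rangle-\beta/4.$$
If $\lambda_i$ are the eigenvalues of $M$, then
$$D(A\|A_1)\le\sum_i\big[(\lambda_i+\beta)\log(1+\lambda_i/\beta)-\lambda_i\big]\le K\log(1+1/\beta)\le\beta T.$$
Telescoping bounds the sum of (9) by $\frac94\sqrt\beta\,T$. The matrix $M_t$ is independent of $\mu_t$. Taking expectations and using convexity of $R[\cdot]$ proves the lemma. ∎

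### A.2 Proofs of Lemmas 8 and 9

**Lemma 8.** Take $d=101T$ and a uniformly random set $S\subset[d]$ of size $4T$. A task is the single example $(e_j,1)$, with $j$ uniform in $S$. For either loss,
$$R(V)=1-\operatorname*{avg}_{j\in S}\|P_Ve_j\|.$$
Choose $K$ disjoint subsets of $S$, each of size $\lfloor4T/K\rfloor\ge3T/K$. The span of their indicators makes this average at least $\frac{\sqrt3}4\sqrt{K/T}$.

For the learner, the observed indices contribute at most $\sqrt{TK}/(4T)$, by Cauchy–Schwarz. Given the sample, the rest of $S$ is a uniform subset of the unobserved indices. Its expected contribution is at most $\sqrt{K/(d-T)}$. The expected excess risk is thus at least $(\frac{\sqrt3}4-\frac14-\frac1{10})\sqrt{K/T}$. ∎

**Lemma 9.** For the first part, put $\Lambda=\operatorname{Lip}(\tau)$. Let $Y\in[-1,1]$ have distribution function $(1+\tau'/\Lambda)/2$ on $[-1,1)$, using the right derivative. Then $\tau(v)$ and $\Lambda\mathbb E|v-Y|$ differ by a constant. Use the task $(u,Y)$.

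For the second part, use the input $u/2$ and write $v=\langle u,\theta\rangle$. For $y\in[-1,1]$, the label $y/2$ gives loss $|v-y|/2$, and the label $1+y/2$ gives $1-(v-y)_+/2$. Hence each of $\pm v$ and $\pm(v-y)_+$ has cost at most 2. Now use
$$\tau(v)=\text{const}+\tau'(-1)v+\int(v-y)_+\,d\tau'(y).\qquad∎$$

### A.3 Proof of Lemma 10

Let $\mathbb F$ be the field of size $2^h$, and index the coordinates by $\mathbb F^h$. Choose $I\subset\mathbb F$ of size $\lfloor2^h/h\rfloor$, and index the message bits by $I^h$. Then $N=|I|^h\ge m/(2h)^h$.

Given $b$, let $p$ be the polynomial with individual degrees less than $|I|$ that equals $0$ where $b_i=1$ and equals $1$ where $b_i=-1$. Fix an $\mathbb F_2$-linear map $\lambda:\mathbb F\to\mathbb F_2$ with $\lambda(1)=1$, and put
$$\operatorname{enc}(b)_u=(-1)^{\lambda(p(u))}/\sqrt m.$$
The total degree of $p$ is at most $|\mathbb F|-2$, so $p$ sums to zero on every line. The lines through $i$, with $i$ removed, form $L=(m-1)/q$ disjoint sets $S$ of size $q$. On each of them, the signs of $\operatorname{enc}(b)$ multiply to $b_i$.

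Let $\psi(t)=\cos(\pi t)$ on $[0,q]$, extended continuously by constants. Define
$$\tau(v)=\frac1L\,\psi\Big(\frac{q-\sqrt{mq}\,v}2\Big).$$
At $v=\langle\mathbf 1_S/\sqrt q,\operatorname{enc}(b)\rangle$, the argument of $\psi$ counts the negative coordinates in $S$. Thus $\varphi_i(\operatorname{enc}(b))=b_i$, and clearly $|\varphi_i|\le1$.

The derivative $\tau'$ is continuous and has the stated support. Since $L\ge m/(2q)$, its Lipschitz constant is at most $\pi^2mq/(4L)\le5q^2$. By disjointness, $\|\nabla\varphi_i\|\le\pi\sqrt{mq}/(2\sqrt L)\le3q$. ∎

### A.4 Proof of Lemma 13

Let $W:\mathbb R^K\to V$ be an isometry and $W_a=\Pi_aW$ for $a=0,1,2$. Choose $W$ so that $W_1^\top W_1$ is diagonal with entries $\sigma_i^2$, where $\sigma_i=0$ for $i>m$. Let $w_{a,i}$ denote the columns of $W_a$. Then $\|w_{0,i}\|^2+\sigma_i^2+\|w_{2,i}\|^2=1$.

Put $S=(W_1W_1^\top+\epsilon^2I)^{-1/2}$, so $\|SW_1\|_{\rm op}\le1$ and $\|S\|_{\rm op}\le1/\epsilon$. If $d_k\le1$ is the $k$-th distance in the definition of $\bar e$, then $\|Sf_k\|/\sqrt2\le1+d_k/\epsilon$. Squaring and summing gives
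$$H:=\sum_{i\le m}\frac1{\sigma_i^2+\epsilon^2}=\|S\|_F^2\le2m(1+3\bar e/\epsilon^2).\tag{10}$$

Define
$$\hat\Gamma=W_2(W_1^\top W_1+\epsilon^2I)^{-1}W_1^\top,\qquad Z=W_2-\hat\Gamma W_1,$$
and let $\zeta_j$ be the norm of the $j$-th row of $Z$. For $\theta=Ww$ we have $\Pi_2\theta-\hat\Gamma\Pi_1\theta=Zw$, which proves the first claim. Next,
$$\|\hat\Gamma\|_F^2=\sum_{i\le m}\frac{\sigma_i^2\|w_{2,i}\|^2}{(\sigma_i^2+\epsilon^2)^2}\le\sum_{i\le m}\frac{1-\sigma_i^2}{\sigma_i^2+\epsilon^2}=(1+\epsilon^2)H-m,$$
and (10) gives the bound on $\hat\Gamma$.

Finally, let $r_i=\epsilon^2/(\sigma_i^2+\epsilon^2)$. Then $\sum_ir_i=K-m+\epsilon^2H$ and $\|W_0\|_F^2=K-m-\Delta$. Hence
$$\|\zeta\|^2=\sum_ir_i^2\|w_{2,i}\|^2\le\sum_ir_i(1-\|w_{0,i}\|^2)=\epsilon^2H+\Delta+\sum_i(1-r_i)\|w_{0,i}\|^2.$$
Since $1-r_i\le\sigma_i^2/\epsilon^2$, the last sum is at most
$$\epsilon^{-2}\|W_1W_0^\top\|_F^2=\epsilon^{-2}\|\Pi_1(I-P_V)\Pi_0\|_F^2\le\Delta/\epsilon^2.$$
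Using (10) once more completes the proof. ∎

### A.5 Proof of Lemma 14

In both parts, write $Q_{i,\beta}(z)=\frac12\|z\|^2-\beta\eta\phi_i(z)$.

**Part 1.** Take $\phi_i(z)=\varphi_i(2z)$. Its Lipschitz constant is $6q\le(10\eta)^{-1/2}$. We truncate $Q_{i,\beta}$ to reduce its cost, and then add a term that repairs the truncation error.

*Truncation.* Complete the vectors $\mathbf 1_S/\sqrt q$ of Lemma 10 to an orthonormal basis $u_1,\dots,u_m$ whose vectors each have at most $q$ nonzero coordinates. Then
$$Q_{i,\beta}(z)=\sum_k\tau_k(\langle u_k,z\rangle).$$
Each $\tau_k$ is convex, because $20q^2\eta<1$. Also $\tau_k'(v)=v$ for $|v|\ge\sqrt{q/m}$.

Put $B=140hq$ and $a=2B\sqrt{q/m}$. Outside $[-a,a]$, replace each $\tau_k$ by its tangent lines at $\pm a$. Call the resulting sum $\tilde Q$. By Lemma 9, its cost is at most $ma=2B\sqrt{qm}$.

Let $z^{\rm big}$ keep the coordinates of $z$ with magnitude at least $2B/\sqrt m$. Then $|\langle u_k,z-z^{\rm big}\rangle|\le a$, so
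$$0\le Q_{i,\beta}(z)-\tilde Q(z)=\tfrac12\sum_k(|\langle u_k,z\rangle|-a)_+^2\le\tfrac12\|z^{\rm big}\|^2.\tag{11}$$

*Repair.* Let $p$ range over the numbers $4^l/m\le1$, for integers $l\ge0$. There are at most $h^2$ of them. Let $X_p\in\mathbb R^m$ have independent coordinates, each a uniform sign with probability $p$ and zero otherwise. Define
$$\Psi(z)=16\sum_p\frac B{\sqrt p}\,\mathbb E\big(|\langle X_p,z\rangle|-B\sqrt p\big)_+.$$
Since $\mathbb E\|X_p\|\le\sqrt{pm}$, the cost of $\Psi$ is at most $16h^2B\sqrt m$.

Fix $z\in\mathbb B$. The sets $S_p=\{k:2B\sqrt p\le|z_k|<4B\sqrt p\}$ partition the support of $z^{\rm big}$, and $p|S_p|\le1/4$. By Jensen's inequality, deleting the coordinates outside $S_p$ does not increase the $p$-th expectation in $\Psi$. With probability at least $p|S_p|/2$, exactly one coordinate of $X_p$ in $S_p$ is nonzero. On that event the positive part is at least $B\sqrt p$. Therefore
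$$\Psi(z)\ge8B^2\sum_pp|S_p|\ge\tfrac12\|z^{\rm big}\|^2.\tag{12}$$

At $z=\operatorname{enc}(b)/2$, the variable $Y=\langle X_p,z\rangle/\sqrt p$ satisfies $\mathbb EY^4\le\frac1{16mp}+\frac3{16}\le\frac14$. Since $(|Y|-B)_+\le Y^4/B^3$, we get $\Psi(z)\le4h^2/B^2\le\eta/10$.

Set $g_{i,\beta}=\tilde Q+\Psi$. By (11) and (12), it dominates $Q_{i,\beta}$ on $\mathbb B$. When $\beta=b_i$, its value at $\operatorname{enc}(b)/2$ is at most $\frac18-\eta+\frac\eta{10}$. Its value at zero is at most $\eta$. Since $h\le q$, its cost is at most $Cq^4\sqrt m$.

**Part 2.** The Gilbert–Varshamov bound gives a binary code with $2^{\lfloor m/6\rfloor}$ words and relative distance at least $1/4$. Normalize its words to unit length to define $\operatorname{enc}$. The points $z_b=\operatorname{enc}(b)/2$ are at least $1/2$ apart. Put
$$\phi_i(z)=\sum_bb_i\big(1-16\|z-z_b\|^2\big)_+^2.$$
At most one summand is nonzero at any point. Hence $|\phi_i|\le1$, the function $\phi_i$ is 16-Lipschitz, and its gradient is 128-Lipschitz. So $Q_{i,\beta}$ is convex and is 2-Lipschitz on $\mathbb B$.

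By convexity, $Q_{i,\beta}\le\frac18-\eta$ on the polytope $\mathcal K=\operatorname{conv}(\{0\}\cup\{z_b:b_i=\beta\})$. Describe $\mathcal K$ by finitely many inequalities $\langle u_l,z\rangle\le a_l$. Hoffman's (1952) error bound provides a finite $H$ such that
$$\operatorname{dist}(z,\mathcal K)\le H\sum_l(\langle u_l,z\rangle-a_l)_+\quad\text{for all }z.$$
The function
$$g_{i,\beta}(z)=\tfrac18-\eta+2H\sum_l(\langle u_l,z\rangle-a_l)_+$$
therefore dominates $Q_{i,\beta}$ on $\mathbb B$. It equals $\frac18-\eta$ on $\mathcal K$, and it has finite cost by Lemma 9. ∎
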